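# Polylogarithmic-Size Finite-Precision Decoders Cannot Check Structural Subtyping, Provably

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai, Zhou, Zhang and Du showed that transformers of depth and dimension $O(\log L+D+H)$ can type check a small C-like language. Here $L$ is the program length, $D$ the depth of the abstract syntax tree (AST), and $H$ the depth of type inference. We prove unconditional limits that appear once the language has structural subtyping on records and unions. Such programs can be checked in $O(L^2)$ time, the cost of a single attention layer.

We show that for every $a$ there is a $b$ with the following property. No family of finite-precision decoder-only transformers whose depth, dimension, precision and chain of thought are at most $\log^a L$ checks all programs of constant AST depth and inference depth at most $\log^b L$. If inference depth may reach $L$ and attention queries have $O(\log L)$ bits, the size must be $L^{\Omega(1)}$ for infinitely many $L$. Both bounds hold for softmax and hard attention, and the weights may be chosen separately for each length.

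The proof shows that a small decoder that checks short programs can be used to accelerate attention on long inputs. A long program can then simulate the transformer that reads it and contradict its verdict. For finite-precision encoders of polylogarithmic dimension and precision, we show that adding one generic parameter forces $H/\mathrm{polylog}\,L$ layers, for $H$ up to a small power of $L$.

## 1 Introduction

Language models are routinely asked whether code is well typed. Zhai et al. [1] gave a reason to expect them to succeed. For their language **Mini-Husky**, an encoder whose size is logarithmic in the program length can parse, resolve symbols and check types, provided that the code is shallow. Mini-Husky compares types only for equality. Languages such as TypeScript compare them structurally, and it is natural to ask whether small transformers can do this too.

Negative answers usually rest on a conjecture such as $\mathsf{P}\ne\mathsf{NC}$. Two unconditional methods are available for deep softmax transformers. The communication argument of Chen, Peng and Wu [2] reaches $O(\log\log L)$ layers. The time hierarchy theorem handles far greater depth, but only for tasks that need more time than the forward pass itself. Structural subtyping takes quadratic time, so neither method excludes a transformer of polylogarithmic size.

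We exclude such transformers in the decoder-only, finite-precision setting. To our knowledge, this is the first unconditional lower bound against softmax transformers of arbitrary polylogarithmic depth for a task solvable in quadratic time.

**Technical Challenges and Our Technique.** We want a program that is well typed exactly when a given transformer says it is not. There are two obstacles.

- **The program must describe its own checker.** This is possible because a small transformer has a short description.
- **The program cannot afford to run its checker.** Subtyping among $N$ tokens expresses slightly fewer than $N^2$ operations, and a forward pass uses more than $N^2$.

We overcome the second obstacle by **self-acceleration**. Write a chunk of attention keys as type declarations, and write an attention query as one further declaration at the end. The chunk's contribution to attention can then be read from typing verdicts. A decoder obtains these verdicts by consulting the earlier declarations through its own queries. On a short program those queries are short enough that all their answers can be tabulated. A correct small decoder therefore yields an exact subquadratic algorithm for attention, and the saving pays for the self-reference.

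**Contributions.**

- **A lower bound for decoders.** Finite-precision decoders of polylogarithmic size cannot check structural subtyping, even at constant AST depth and a larger polylogarithmic inference depth. With logarithmic-length queries and inference depth up to $L$, they need polynomial size infinitely often (Theorem 1 and Corollary 1).
- **A lower bound for encoders.** With one generic parameter and $H\le L^{1/C}$ for a constant $C$, the number of layers must be linear in $H$, up to a factor polynomial in dimension, precision and $\log L$ (Theorem 2).
- **A proof technique.** Self-acceleration turns causal masking into a speedup that can be used in diagonalization (Proposition 3).

## 2 Related Work

**Expressive Power of Transformers.** Our setting and the parameters $L,D,H$ come from [1]. Conditional limits on transformers follow from simulations by threshold circuits [3] and by massively parallel computation [4]. Alman and Yu [5] give conditional limits for subquadratic architectures.

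The closest unconditional result is [2]: an $\ell$-layer decoder needs $L^{2^{-4\ell}}$ bits per token to compose functions. Like that work, we exploit the fact that a prefix cannot see its suffix. Their result allows arbitrary feed-forward functions and concerns an easier task. Ours needs explicitly described weights and reaches much greater depth.

**Lower Bounds by Diagonalization.** Polynomial lower bounds from hierarchy theorems go back to work on pebble games [6]. Balasubramanian and Majumdar [7] recently obtained a quadratic bound for pushdown reachability on multitape Turing machines. Theorem 2 belongs to this tradition. Theorem 1 needs more, because a quadratic time bound does not constrain attention. The general plan of turning a hypothetical algorithm into an impossible speedup is familiar from time–space tradeoffs [8] and the algorithmic method [9]. Chunking followed by table lookup is also classical.

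**Structural Subtyping.** We use the coinductive reading of recursive types [10]. With unions, the relation is a form of simulation between transition systems, which is computable in quadratic time [11]. Encoding Boolean gates in such relations is standard in $\mathsf{P}$-completeness proofs [12].

## 3 Preliminaries

Logarithms are to base two. A transformer for input length $L$ has $\ell$ residual layers, model dimension $d$, at most $d$ heads per layer, and feed-forward dimension at most $4d$. Its weights and activations are $p$-bit fixed-point numbers. The weights may depend arbitrarily on $L$.

**Attention.** A head assigns to position $i$ a query $q_i$ of dimension $d_{\rm head}\le d$, a key $k_i$ and a value $v_i$. A *probe* is a triple $z=(q,i,\mu)$, where $\mu$ is a $p$-bit number. The $p$-bit score $a_j$ of position $j$ is computed from $(q,i)$ and $(k_j,j)$. For a set $J$ of positions, define

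$$
\mathrm{Scan}(z,J)=\Big(\max_{j\in J}a_j,\ \sum_{j\in J}E(a_j-\mu),\ \sum_{j\in J}E(a_j-\mu)\,v_j\Big).
$$

For $x\le0$, the weight $E(x)$ is the rounded exponential in softmax attention. It is $\mathbf 1[x=0]$ in the averaging hard attention of [1]. We set $E(x)=0$ for $x>0$.

The head scans the visible positions once to find the maximum score. It scans again with $\mu$ equal to that maximum, and outputs the rounded quotient of the two sums. Sums are exact before rounding, so scans of disjoint sets combine by one maximum and coordinatewise addition.

**Local Operations.** Put $B=dp\lceil\log 2L\rceil$. A fixed Turing machine, given the relevant weights, computes each local operation in time $B^{O(1)}$. These operations are the token and position encodings, projections, scores, $E$, feed-forward maps, normalization and readout. As in [1], identifiers enter through codes of $O(\log L)$ bits. Constants below may depend on this fixed machine.

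**Encoders and Decoders.** In an encoder, all positions are visible. In a decoder, position $i$ sees the positions $j\le i$, and the model may generate up to $t\le L$ tokens greedily before answering. For encoders $t=0$. The verdict is read at the last position. The *size* and *head size* of a transformer are

$$
S=\max\{\ell,d,p,t,\lceil\log 2L\rceil\},\qquad w=(d_{\rm head}+1)p+\lceil\log 2L\rceil .
$$

A transformer has a description of $S^{O(1)}$ bits. A probe has $w$ bits, and $\log L\le w\le3S^2$.

**Parallel Algorithms.** We use the concurrent-read, exclusive-write PRAM with logarithmic word length and constantly many registers per processor. The *width* of an algorithm bounds both its processors and its shared memory cells.

## 4 The Target Language: Mini-Husky with Structural Subtyping

A program is a list of record declarations followed by one function. Each field has a nonempty union of declared names, called its *alternatives*. Declarations may be recursive, and `;` may be used as padding.

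```
type Top = { }
type Cat = { fur: Top, friend: Cat | Dog }
type Dog = { fur: Top, bark: Top, friend: Dog }
type Pet = { fur: Top, friend: Pet }
fn check(a: Cat) -> Pet { a }
```

The function always returns its argument. The program is well typed when the argument type is a subtype of the return type. All lists are flat, so the AST depth is constant.

**Type Analysis.** For a relation $\rho$ on names, let $\Phi(\rho)$ contain $(U,V)$ when two conditions hold:

1. Every field $f$ of $V$ is a field of $U$.
2. For each such $f$, every alternative of $U.f$ is $\rho$-related to some alternative of $V.f$.

Let $\rho_0$ contain all pairs, and let $\rho_{r+1}=\Phi(\rho_r)$. This sequence decreases to the subtype relation $<:$, which is a fixed point of $\Phi$.

The relation can be computed in $O(L^2)$ time. First delete the pairs that violate condition 1. For each alternative $U'$ of a field $U.f$, and each $V$ with field $f$, count the alternatives of $V.f$ to which $U'$ is still related. Delete $(U,V)$ when a counter reaches zero. Each pair of occurrences of alternatives causes at most one decrement.

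**Definition 1 (Bounded inference depth).** The *inference depth* of a program is the least $r$ with $\rho_{r+1}=\rho_r$. Let $\mathrm{Sub}_{L,H}$ be the set of programs with $L$ tokens and inference depth at most $H$. A transformer *checks* a set of programs if it correctly decides whether each is well typed.

## 5 Limits of Transformers as Efficient Type Checkers

### 5.1 Type Analysis

The main theorem compares two input lengths.

**Theorem 1.** *There is a constant $C$ with the following property. Let $T_L$ be a decoder of head size $w$ that checks $\mathrm{Sub}_{L,H}$. Let $N\ge4^w$, and let $T_N$ be a decoder or an encoder that checks $\mathrm{Sub}_{N,H}$. Then*

$$
\max\{S(T_L),S(T_N)\}\ \ge\ \min\{H,L\}^{1/C}.
$$

*Proof Sketch.* Suppose both transformers are smaller. Using $T_L$, a PRAM evaluates $T_N$ quickly with width about $N^2/L$. Such a computation fits in a program of about $N/\sqrt L$ tokens. Choose the computation that builds this very program, pads it to length $N$, evaluates $T_N$ on it, and reverses the verdict. Then $T_N$ errs. Appendix D gives the full proof. ∎

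**Corollary 1.** *Let $(T_L)$ be a family of decoders.*

1. *For every $a\ge1$ there is a $b$, depending only on $a$, such that the following cannot both hold for all large $L$: $S(T_L)\le\log^aL$, and $T_L$ checks $\mathrm{Sub}_{L,\log^bL}$.*
2. *Suppose $T_L$ checks $\mathrm{Sub}_{L,L}$ for all large $L$ and has head size $O(\log^cL)$, where $c\ge1$. Then $S(T_n)\ge2^{\Omega(\log^{1/c}n)}$ for infinitely many $n$. For $c=1$, this bound is $n^{\Omega(1)}$.*

*Proof.* Take $N=4^w$, where $w$ is the head size of $T_L$.

For part 1, we have $\log N\le6\log^{2a}L$, so both sizes are $O(\log^{2a^2}L)$. With $b=2Ca^2+1$ and $H=\log^bL$, this contradicts Theorem 1 for large $L$.

For part 2, take $H=L$. Some $n\in\{L,N\}$ has $S(T_n)\ge L^{1/C}$, and in either case $\log L=\Omega(\log^{1/c}n)$. ∎

If dimension, precision and chain of thought are polylogarithmic, part 2 bounds the number of layers. For example, a family with constant dimension, logarithmic precision and no chain of thought needs polynomially many layers at infinitely many lengths.

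### 5.2 Proof Vehicle: Cube Programs

We pass from parallel algorithms to types through one intermediate model.

**Definition 2 (Cube program).** A cube program of dimension $k$ is a Boolean circuit $G$ that updates a state at each node $v\in\{0,1\}^k$. Initially all states are zero, and

$$
\sigma_\tau(v)=G\big(v,\sigma_{\tau-1}(v),\sigma_{\tau-1}(v\oplus e_1),\dots,\sigma_{\tau-1}(v\oplus e_k)\big).
$$

Its output after $R$ steps is the first bit of $\sigma_R(0^k)$.

**Proposition 1 (Cube programs are type checks).** *Let $G$ have dimension $2h$, depth $\Delta$, and $n$ gates including inputs. For each $R\ge1$ there is a program $\Pi$ such that:*

- *$\Pi$ is well typed exactly when $G$ outputs $1$ after $R$ steps;*
- *$\Pi$ has $O(2^hRnh)$ tokens and inference depth at most $R(\Delta+2)+1$;*
- *each token is computable from its index, $G$, $h$ and $R$ in time $n(h+\log(Rn))^{O(1)}$.*

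The cube has $2^{2h}$ nodes, but the length is proportional to $2^h$. The saving arises because a subtype and a supertype each hold half of a node's address.

**Proposition 2 (PRAMs are cube programs).** *From a PRAM program $e$, a dimension $k$, and a nonempty input $\alpha$ of at most $2^k$ bits, one can construct a cube program $G$ of dimension $k$ in time $|\alpha|k^{O(1)}$. It has $|\alpha|k^{O(1)}$ gates and depth $k^{O(1)}$. If $e$, using $k$-bit words, halts on $\alpha$ in time $r$ and width at most $2^k$, then $G$ has the same output after $O(rk^2)$ steps and at all later steps. The constants may depend on $e$.*

Appendix B proves both propositions.

### 5.3 Self-Acceleration

**Proposition 3.** *There are a constant $c$ and a PRAM algorithm with the following property. Let $T_L$ be a decoder of head size $w$ that checks $\mathrm{Sub}_{L,H}$. Let $T_N$ be any transformer for a length $N\ge4^w$. Suppose that both sizes are at most $s$ and that $s^c\le\min\{H,L\}$.*

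*Given $s$, both descriptions and an input of length $N$, the algorithm computes the exact verdict of $T_N$ in time $s^c$ and width $(N^2/L)s^c$.*

*Proof Sketch.* Divide the keys of $T_N$ into chunks of slightly fewer than $L$ positions. Express each chunk's scan as type declarations, and let $T_L$ read them once. Tabulate the answers to all $2^w$ probes that $T_L$ could later send to this prefix. A scan of the chunk now takes time $s^{O(1)}$. Appendix C gives the full proof. ∎

## 6 Comparisons between Decoders and Encoders

Self-acceleration needs causal masking. For encoders, the architecture studied in [1], we enlarge the language so that no acceleration is needed.

A *generic* declaration `type Y<T> = {...}` has one parameter, which ranges over non-generic names. Its alternatives may also have the forms `T.f`, `Z<T>` and `Z<T.f>`. Here `T.f` denotes the unique alternative of field `f` of `T`, as with indexed access types. Non-generic declarations mention only non-generic names. The function's return type may be an instance `Y<A>`.

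The meaning of a program is obtained by expanding the instances reachable from its return type. We require every use of `T.f` in this expansion to be defined. The expansion has size $O(L^2)$, so checking still takes polynomial time. Let $\mathrm{Gen}_{L,H}$ contain the programs of length $L$ whose expansions have inference depth at most $H$.

**Theorem 2.** *There is a constant $C$ such that, for all $H\le L^{1/C}$, every encoder that checks $\mathrm{Gen}_{L,H}$ satisfies*

$$
\ell\ \ge\ \frac{H}{(dp\lceil\log 2L\rceil)^{C}} .
$$

The parameter holds a third part of the cube address. A program can therefore express nearly $L^3$ operations, which is enough to simulate the encoder directly. Appendix D gives the proof.

For this range of $H$, with polylogarithmic dimension and precision, any extension of the type analysis in [1] to this language must retain its linear dependence on $H$, up to polylogarithmic factors.

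## 7 Conclusion

A single attention layer performs about as many operations as a structural subtype checker. Even so, finite-precision decoders of polylogarithmic size cannot check structural subtyping, and proving this requires no complexity conjecture.

Three limits remain. The decoder bound holds infinitely often rather than at every length. The results do not exclude size $\mathrm{poly}(H,\log L)$. The encoder bound uses generics, and its counterpart for the quadratic-time language is open.

## Appendix A: Circuits as Types

We put every circuit in *dual-rail* form. It then consists of binary AND and OR gates over constants and literals $[z_i=c]$, and it computes each output together with its complement. By De Morgan's laws, this at most doubles the size and does not increase the depth.

Declare `Top = { }`. For each gate $\gamma$, declare a type $Y_\gamma$ as follows.

| Gate $\gamma$ | Declaration of $Y_\gamma$ |
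|---|---|
| constant $1$ | $\{\ \}$ |
| constant $0$ | $\{\mathtt{no}:\mathtt{Top}\}$ |
| literal $[z_i=c]$ | $\{\mathtt b_{i,c}:\mathtt{Top}\}$ |
| $\gamma_1\wedge\gamma_2$ | $\{\mathtt l:Y_{\gamma_1},\ \mathtt r:Y_{\gamma_2}\}$ |
| $\gamma_1\vee\gamma_2$ | $\{\mathtt l:Y_{\gamma_1}\mid Y_{\gamma_2}\}$ |

These declarations form the *prefix*. For an input $z\in\{0,1\}^m$ and a gate $\gamma$, the *suffix* consists of the declaration

$$
Q=\{\mathtt l:Q,\ \mathtt r:Q,\ \mathtt b_{1,z_1}:\mathtt{Top},\dots,\mathtt b_{m,z_m}:\mathtt{Top}\}
$$

and a function from $Q$ to $Y_\gamma$. The suffix has $O(m)$ tokens. Its length is independent of $z$ and $\gamma$, and so is the entire prefix.

**Lemma 1.** *This program is well typed exactly when $\gamma(z)=1$. If the circuit has depth $\Delta$, the inference depth is at most $\Delta+2$.*

*Proof.* Induct on $\gamma$, using the fact that $<:$ is a fixed point of $\Phi$. The type $Q$ lacks the field `no`, and it has $\mathtt b_{i,c}$ exactly when $z_i=c$. This settles constants and literals. Since $Q.\mathtt l=Q.\mathtt r=Q$, the AND declaration requires both $Q<:Y_{\gamma_1}$ and $Q<:Y_{\gamma_2}$. The OR declaration requires at least one.

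For the depth bound, give a type without fields height $0$. Give any other type one plus the largest height of its alternatives, or infinite height if it reaches a cycle.

Membership of $(U,V)$ in $\Phi(\rho)$ depends on $\rho$ only through pairs consisting of an alternative of $U$ and an alternative of $V$. By induction, if either type has height at most $r$, the status of $(U,V)$ is fixed from round $r+1$ onward. Every type other than $Q$ has height at most $\Delta+1$, and $(Q,Q)$ is never deleted. ∎

In all constructions we number identifiers consecutively and pad gate declarations to a common length. The declaration containing a given token can then be found by division.

## Appendix B: Cube Program Proofs

**Proof of Proposition 1.** Write a node as $(x,y)$ with $x,y\in\{0,1\}^h$. For each $x$, declare a type $X_x$ with fields

$$
\mathtt l:X_x,\qquad \mathtt r:X_x,\qquad \mathtt m_i:X_{x\oplus e_i},\qquad \mathtt b_{i,x_i}:\mathtt{Top}\qquad(1\le i\le h).
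$$

Let $o_{j,c}$ be the gate of the dual-rail circuit asserting that bit $j$ of the new state equals $c$. Declare $Y_{\gamma,\tau,y}$ for every gate $\gamma$, step $1\le\tau\le R$ and address half $y$.

- Constants, AND gates, OR gates and literals of $x$ follow the table in Appendix A, with $(\tau,y)$ unchanged.
- A literal of $y$ is declared as the appropriate constant.
- Consider a literal asserting that bit $j$ of the previous state at $(x,y)\oplus\delta$ equals $c$, where $\delta$ is zero or a unit vector. If $\tau=1$, declare it as the constant $[c=0]$.
- If $\tau>1$ and $\delta$ flips bit $i$ of $x$, declare that literal as $\{\mathtt m_i:Y_{o_{j,c},\tau-1,y}\}$.
- If $\tau>1$ and $(x,y)\oplus\delta=(x,y')$, declare it as $\{\mathtt l:Y_{o_{j,c},\tau-1,y'}\}$.

We claim that

$$
X_x<:Y_{\gamma,\tau,y}\iff \gamma\text{ has value }1\text{ at node }(x,y)\text{ in step }\tau.\tag{1}
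$$

Induct first on $\tau$ and then on $\gamma$. The first three cases follow as in Lemma 1. The fourth reduces to $X_{x\oplus e_i}<:Y_{o_{j,c},\tau-1,y}$, and the fifth to $X_x<:Y_{o_{j,c},\tau-1,y'}$. By induction, each tests the required bit of the previous state.

End the program with a function from $X_{0^h}$ to $Y_{o_{1,1},R,0^h}$. By (1), it is well typed exactly when the output is $1$.

There are $O(2^hRn)$ declarations, which we pad to a common length $O(h)$. Each is determined by its indices and at most one gate of $G$. This gives the bounds on length and on the time to compute a token.

Every $Y$ type has height at most $R(\Delta+2)$. A pair $(X_x,X_{x'})$ with $x\ne x'$ is deleted in the first round because of the $\mathtt b$ fields, and $(X_x,X_x)$ is never deleted. The height argument in Lemma 1 gives the bound on inference depth. ∎

**Lemma 2.** *With generics, Proposition 1 holds with the same bounds for cube programs of dimension $3h$.*

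*Proof.* Write a node as $(x,y,u)$. Declare `Bot = { no: Top }`. Add to $X_x$ a field $\mathtt t_{i,c}$, whose type is `Top` if $x_i=c$ and `Bot` otherwise.

Give every $Y$ declaration a parameter $T$, passed unchanged in all the previous cases. Declare a literal $[u_i=c]$ as $\{\mathtt l:T.\mathtt t_{i,c}\}$. For $\tau>1$, declare a state literal that flips bit $i$ of $u$ as

$$
\{\mathtt l:Y_{o_{j,c},\tau-1,y}\langle T.\mathtt m_i\rangle\}.
$$

Instantiate the return type with $X_{0^h}$. We have $X_u.\mathtt m_i=X_{u\oplus e_i}$, and every $X_x$ is a subtype of `Top` but not of `Bot`. The same induction therefore proves (1) for $Y_{\gamma,\tau,y}\langle X_u\rangle$ at node $(x,y,u)$. The bounds on length, height and token computation are unchanged. ∎

**Proof of Proposition 2.** We use the following theorem of Nassimi and Sahni [13]. On a hypercube of $2^k$ nodes with constantly many registers each, all nodes can fetch a word from nodes of their choice in $O(k^2)$ deterministic steps. Concurrent reads are allowed. The same bound holds for writing to distinct nodes.

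Let node $v$ hold processor $v$, memory cell $v$, and its own copy of the control state of these routing procedures. One PRAM step then takes $O(k^2)$ cube steps. A node's transition has a circuit of size $k^{O(1)}$, constructible from $e$ and $k$.

In the first step, a node loads its initial memory cell from a table containing $\alpha$. A balanced multiplexer for this table has size $|\alpha|k^{O(1)}$ and depth $k^{O(1)}$, and takes time $|\alpha|k^{O(1)}$ to construct. When the PRAM halts, node $0^k$ stores the output permanently in its first state bit. ∎

## Appendix C: Self-Acceleration Proof

**Proof of Proposition 3.** Evaluate $T_N$ layer by layer, and repeat the forward pass for each generated token. There are at most $2N$ positions and $s^{O(1)}$ evaluations of heads. Position-wise operations take time $s^{O(1)}$ and width $Ns^{O(1)}$.

It remains to handle one head. Given its keys, its values and one probe at each position, we must compute every position's scan. We will use

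$$
L^2\le L\,2^w\le4^w\le N.\tag{2}
$$

*Step 1: Express a chunk as a program prefix.* Let $J$ consist of $g\le L$ consecutive positions, where $g$ is a power of two. For $j\in J$, the map $z\mapsto\mathrm{Scan}(z,\{j\})$ has a circuit of size $s^{O(1)}$. It is obtained from one template, constructible in time $s^{O(1)}$, by fixing $(k_j,v_j,j)$ as constants.

Join these circuits by a complete binary tree of circuits that combine scans. The result computes $\mathrm{Scan}(z,J)$. It has size $gs^{O(1)}$, and its depth, input length and output length are $s^{O(1)}$.

Apply Lemma 1. For a constant $c_0$, the resulting programs have at most $gs^{c_0}$ tokens and inference depth at most $s^{c_0}$. Take $c\ge c_0$, and let $g$ be the largest power of two not exceeding $L/s^{c_0}$. Pad the prefix so that prefix and suffix together have exactly $L$ tokens.

All these programs belong to $\mathrm{Sub}_{L,H}$. Hence the verdicts of $T_L$ give the bits of $\mathrm{Scan}(z,J)$ for every $z$.

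Divide the positions of $T_N$ into such chunks, leaving fewer than $g$ positions over. The number of chunks is

$$
M\le 2N/g\le4Ns^{c_0}/L .
$$

Each prefix token is computable in time $s^{O(1)}$ from its index, the templates and at most one triple $(k_j,v_j,j)$. All prefixes can therefore be written in time $s^{O(1)}$ and width $MLs^{O(1)}$.

*Step 2: Process each prefix once.* Run $T_L$ on each prefix, using one processor for each pair of positions and balanced trees to combine scans. This takes time $s^{O(1)}$ and width $ML^2s^{O(1)}$. Because $T_L$ is a decoder, the resulting keys and values at every layer are independent of the suffix.

*Step 3: Tabulate.* For every chunk, every layer and head of $T_L$, and each of its $2^w$ possible probes $z'$, store the scan of $z'$ over the prefix. This takes time $s^{O(1)}$ and width $M2^wLs^{O(1)}$.

*Step 4: Scan the chunks.* Assign one processor to each pair $(i,J)$ for which the whole chunk $J$ is visible from position $i$ of $T_N$. Let $z$ be the probe at $i$. For each output bit of $\mathrm{Scan}(z,J)$, the processor writes the corresponding suffix. It then simulates $T_L$ on that suffix and on the tokens that $T_L$ generates.

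There are only $s^{O(1)}$ such positions. Whenever one of them needs a scan, the processor reads the prefix's contribution from the table and combines it with a direct scan of the visible later positions. This reproduces the computation of $T_L$ exactly. The step takes time $s^{O(1)}$ and width $MNs^{O(1)}$.

*Step 5: Combine.* The positions visible from $i$ consist of whole chunks and fewer than $g$ other positions. Scan the latter directly in parallel, and combine all results by balanced trees. This takes time $s^{O(1)}$ and width $N(M+g)s^{O(1)}$.

By (2), Steps 1–4 have width $MNs^{O(1)}\le(N^2/L)s^{O(1)}$. Also $Ng\le NL\le N^2/L$, so the same bound covers Step 5. Taking $c$ larger than all the exponents above completes the proof. ∎

## Appendix D: Lower Bounds

**Proof of Theorem 1.** Let $s$ be the larger of the two sizes, so that $s\ge\log 2N\ge2$. Suppose that $s^C<\min\{H,L\}$, for a constant $C$ chosen below.

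Consider the following fixed PRAM algorithm $\mathcal D$. Its input is

$$
\alpha=(e,T_L,T_N,L,N,s,h,R),
$$

where $e$ is the code of a PRAM program.

1. Construct the cube program $G$ of Proposition 2 for $e$, input $\alpha$ and dimension $2h$.
2. Write the program $\Pi$ of Proposition 1 for $G$ and $R$, padded at the front to $N$ tokens. Halt if it does not fit.
3. Compute the verdict of $T_N$ on $\Pi$ by Proposition 3.
4. Output $1$ exactly when that verdict is "ill typed".

Take $e$ to be the code of $\mathcal D$. For any $h,R$ with $N\le2^{2h}\le4N^2$ and $R\le N$, both $|\alpha|$ and the size of $G$ are $s^{O(1)}$. Steps 1 and 2 take time $s^{O(1)}$ with one processor per token. Hence there is a constant $c_1$, independent of $h$, $R$ and $C$, such that $\mathcal D$ needs time at most $s^{c_1}$ and width at most

$$
P=\lceil(N^2/L)s^{c_1}\rceil .
$$

Choose the least $h$ with $2^{2h}\ge P$. For $C\ge c_1$ we have $N\le P\le N^2$, so $h$ lies in the required range and $h=O(s)$. Proposition 2 then gives a constant $c_2$ such that $R=s^{c_2}$ cube steps suffice to simulate $\mathcal D$. For $C\ge c_2$ we also have $R\le N$.

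By Proposition 1, there is a constant $c_3$, again independent of $C$, such that

$$
|\Pi|\le\frac{Ns^{c_3}}{\sqrt L},\qquad \text{inference depth of }\Pi\le s^{c_3}.
$$

Choose $C$ larger than $c_1$, $c_2$, $2c_3$ and the constant of Proposition 3. Then $\Pi$ fits, and its padded form belongs to $\mathrm{Sub}_{N,H}$. Propositions 1–3 give

$$
\Pi\text{ is well typed}\iff\mathcal D(\alpha)=1\iff T_N\text{ declares }\Pi\text{ ill typed}.
$$

This contradicts the correctness of $T_N$. ∎

**Proof of Theorem 2.** Let $T$ be an encoder that checks $\mathrm{Gen}_{L,H}$, and suppose that $\ell B^C<H\le L^{1/C}$. Then $L\ge2$ and $B\ge2$.

Use the same algorithm on input $\alpha=(e,T,L,h,R)$, with three changes:

- The cube has dimension $3h$.
- The program $\Pi$ comes from Lemma 2 and is padded to length $L$.
- The encoder is evaluated directly, with one processor for each pair of positions.

Take $e$ to be the code of this modified algorithm. Suppose that $L\le2^{3h}\le8L^3$ and $R\le L$. Then $|\alpha|\le\ell B^{O(1)}$. By Proposition 2, $G$ has $\ell B^{O(1)}$ gates and depth $B^{O(1)}$. Constructing $G$, computing a token of $\Pi$, and evaluating $T$ each take time $\ell B^{O(1)}$. For a constant $c_1$, the algorithm therefore needs time at most $\ell B^{c_1}$ and width at most $L^2\ell B^{c_1}$.

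Choose the least $h$ with $2^{3h}\ge L^2\ell B^{c_1}$. Choose $R=\ell B^{c_2}$, with the constant $c_2$ large enough for Proposition 2. Both choices lie in the required ranges when $C$ is large. Lemma 2 gives a constant $c_3$, independent of $C$, such that

$$
|\Pi|\le L^{2/3}(\ell B)^{c_3},\qquad \text{inference depth of }\Pi\le\ell B^{c_3}.
$$

For $C\ge\max\{c_1,c_2,3c_3\}$, these quantities are at most $L$ and $H$ respectively. The padded program therefore belongs to $\mathrm{Gen}_{L,H}$. It is well typed exactly when $T$ declares it ill typed, a contradiction. ∎
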